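# The Worst-Case Alphabet-Size Trade-off for the Quantum Information Bottleneck

Claude

*Autonomous unpublished manuscript*

**Abstract.** The information bottleneck compresses data $X$ into a system $W$ that should remain informative about a label $Y$. For classical data, an alphabet whose size depends only on the label and the accuracy keeps almost all of $I(X:Y)$. For quantum data this was recently shown to fail. We ask how much a small bottleneck can still be guaranteed to keep, and find the answer to leading order, including the constant. If the label takes $n$ values, the data carry $I_0$ nats about it, and $W$ has dimension $N$, the best guarantee is
$$(1+o(1))\,\frac{e^{I_0}-1}{n}\,\ln\min\{n,N\}$$
for fixed $I_0$ and large $n,N$. In the worst case, $|W|=|Y|+1$ is therefore asymptotically as good as any size independent of the data. The converse survives an unlimited classical record, an output whose dimension is a small constant fraction of $|X|$, or an output of any dimension at bounded rate.

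Finally, we treat quantum labels, for which $|W|=|Y|^2+1$ is optimal in the same sense.

## I. Introduction

Let $\rho_{XY}$ be a state of quantum data $X$ and a label $Y$. The quantum version [2], [3] of the information bottleneck function [1], with an added constraint on the output size, is
$$I^q_{XY}(R,N):=\sup\{\,I(Y:W)\ :\ \mathcal N^{X\to W},\ I(X':W)\le R,\ |W|\le N\,\}.$$
Here $\mathcal N$ is a channel, $X'$ purifies $\rho_X$, and $I(X':W)$ is called the rate. We write $I^q_{XY}(R)$ when $|W|$ is unrestricted. Until Section V the label is classical, so that $\rho_{XY}=\sum_{y=1}^n p_y\,\rho_y\otimes|y\rangle\langle y|$.

Hirche and Winter [4] proved that for classical data the bottleneck function can be approximated with an alphabet size depending only on $|Y|$ and the error. They left the case of quantum data open. Wolff, Christandl, Durhuus, Hirche and Winter [5] showed that no such bound exists there: shrinking $X$ by a constant factor can cost a constant amount of information. They also showed that compression to bounded dimension can cost $\log|Y|-O(\log\log|Y|)$, even with a free classical record. Song and Zong [6] extended the first statement to binary labels. The positive results in [5] concern data with special structure, such as bounded Koashi–Imoto blocks.

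This leaves the question of how much information a small bottleneck can *always* keep, and how that amount grows with its size. Define
$$G_n(I_0,N):=\inf\{\,I^q_{XY}(\infty,N)\ :\ |Y|=n,\ I(X:Y)\ge I_0\,\},$$
where $X$ has arbitrary finite dimension. If the infimum were restricted to classical data, it would tend to $I_0$ as $N\to\infty$, by [4]. We show that for quantum data and fixed $I_0>0$,
$$G_n(I_0,N)=\frac{e^{I_0}-1}{n}\big(\ln k+O(\ln\ln k)\big),\qquad k=\min\{n,N\}.\tag{1}$$
We do so by

1. constructing, for every source, a channel with $n+1$ output levels that stores the label in coherences;
2. proving a matching bound for an infinite-dimensional source built from the free group, and transferring it to random matrices; and
3. reducing smaller output sizes to the first construction, applied to one block of labels.

Random unitaries and the classical record already appear in the counterexamples of [5]. To our knowledge, the general compressor, the law (1), and the converse at bounded rate are new. Section V extends the results for large $N$ to quantum labels.

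Logarithms are natural, $h$ is the binary entropy, and $\rho(z):=\operatorname{Tr}\rho z$. For positive semidefinite operators, not necessarily normalized, we put $D(\rho\|\omega):=\operatorname{Tr}[\rho\ln\rho-\rho\ln\omega-\rho+\omega]$. Standard entropy inequalities can be found in [7]. We also use the continuity bound of [8]: if $\frac12\|\rho-\rho'\|_1\le\theta\le1$, the two values of $H(A|B)$ differ by at most
$$\delta(\theta,|A|):=2\theta\ln|A|+(1+\theta)\,h\!\left(\tfrac{\theta}{1+\theta}\right).$$

## II. Compression via interference

Both directions of (1) rest on a known formula for the relative entropy (see [9], [10]). We include its short proof.

**Lemma 1.** *For $\rho,\omega\ge0$ and $t>0$ let*
$$Q_t(\rho\|\omega):=\sup_z\frac{|\rho(z)-\omega(z)|^2}{\omega(z^\dagger z)+\rho(zz^\dagger)/t},$$
*with $0/0:=0$. Then $D(\rho\|\omega)=\int_0^\infty Q_t(\rho\|\omega)\,(1+t)^{-2}dt$. In particular, if $\rho(zz^\dagger)\le u$, $\omega(z^\dagger z)\le v$ and $u\ge ev>0$, then*
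$$D(\rho\|\omega)\ge\frac{|\rho(z)-\omega(z)|^2}{u}\,\ln\frac{u}{ev}.\tag{2}$$

*Proof.* Take spectral decompositions $\rho=\sum_a r_a|a\rangle\langle a|$ and $\omega=\sum_b s_b|b\rangle\langle b|$. Cauchy–Schwarz in the variables $\langle a|z|b\rangle$ gives
$$Q_t=\sum_{a,b}|\langle a|b\rangle|^2\,\frac{(r_a-s_b)^2}{s_b+r_a/t}.$$
The formula for $D$ now follows from
$$\int_0^\infty\frac{(r-s)^2}{s+r/t}\,\frac{dt}{(1+t)^2}=r\ln\frac rs-r+s .$$
For (2), use the same $z$ for every $t$ and evaluate this integral with $(r,s)=(u,v)$. ∎

The next lemma supplies the operators from which the channel is built. For $T>0$ define the bilinear form $\langle A,B\rangle_T:=\operatorname{Tr}AT^{-1/2}BT^{-1/2}$.

**Lemma 2.** *Let $A_1,\dots,A_n$ and $S>0$ be operators on $X$, let $\pi$ be a permutation of $[n]$, and let $\eta,c>0$. Suppose that $\big|\sum_i\langle A_i,A_{\pi(i)}\rangle_{S+\eta\xi}\big|\ge c$ for every state $\xi$. Then there are $P\ge0$ with $\|P\|=1$ and $K_1,\dots,K_n$ with $\sum_iK_i^\dagger K_i\le 1$ such that*
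$$\Big|\sum_i\operatorname{Tr}P^{1/2}K_iA_i\Big|^2\ge c\,(\operatorname{Tr}SP+\eta).$$

*Proof.* For $P\ge0$ put $C=\sum_iA_iPA_i^\dagger$ and $K_i=P^{1/2}A_i^\dagger C^{-1/2}$, with the inverse taken on the support. Then $\sum_iK_i^\dagger K_i\le1$, and the left hand side equals $\Phi(P):=(\operatorname{Tr}\sqrt C)^2$. The function $\Phi$ is continuous and homogeneous of degree one. It is concave, because $(\operatorname{Tr}\sqrt C)^2$ is the infimum of $\operatorname{Tr}CE^{-1}$ over states $E>0$.

Fix $\xi$, and let $T=S+\eta\xi$ and $B_i=A_iT^{-1/2}$. For $\epsilon>0$ consider the map on states that sends $E$ to the normalized square root of $\sum_iB_iEB_i^\dagger+\epsilon1$. By Brouwer's theorem it has a fixed point. So there are a state $E>0$ and a number $\lambda$ with
$$\sum_iB_iEB_i^\dagger+\epsilon1=\lambda E^2 .$$
Multiplying by $E^{-1}$, taking the trace and using Cauchy–Schwarz gives
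$$\lambda\ge\sum_i\|E^{-1/2}B_iE^{1/2}\|_2^2\ge\Big|\sum_i\operatorname{Tr}B_iB_{\pi(i)}\Big|\ge c .$$
On the other hand, $\sqrt\lambda=\operatorname{Tr}\big(\sum_iB_iEB_i^\dagger+\epsilon1\big)^{1/2}$. Let $E$ be a limit point as $\epsilon\to0$. Then $P=T^{-1/2}ET^{-1/2}$ is nonzero and satisfies $\Phi(P)\ge c=c\operatorname{Tr}TP$.

Thus for every state $\xi$, some state $P$ makes $\Phi(P)-c\operatorname{Tr}(S+\eta\xi)P$ nonnegative. This function is concave in $P$ and affine in $\xi$. By the minimax theorem a single $P$ works for all $\xi$, which means $\Phi(P)\ge c(\operatorname{Tr}SP+\eta\|P\|)$. Rescaling $P$ finishes the proof. ∎

We can now compress an arbitrary source. For $0<\eta<\frac14$ let
$$g_\eta(x):=(1-4\eta)\,e^{(1-\eta)x-h(\eta)}-1 .$$
This function is increasing and convex, has $g_\eta(0)<0$, and tends to $e^x-1$ as $\eta\to0$.

**Lemma 3.** *Let $0<\eta<\frac14$ and $\eta^4n\ge e$. Every source with $n$ labels admits a channel with $|W|=n+1$ and*
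$$I(Y:W)\ge\min\Big\{2\eta^3,\ \frac{g_\eta(I(X:Y))}{n}\,\ln\frac{\eta^4n}{e}\Big\}.$$

*Proof.* Restricting $X$ to the support, assume $\rho_X>0$. With probability $\eta$, replace the label by a uniformly random one. This can only decrease $I(Y:W)$. The new mutual information $I'$ between data and label is at least $(1-\eta)I(X:Y)-h(\eta)$, because the flag indicating a replacement has entropy $h(\eta)$.

We work with the new source, in which $p_y\ge\eta/n$. It suffices to prove the bound with $(1-4\eta)e^{I'}-1$ in place of $g_\eta$, and we may assume that this number is positive.

Let $\bar\rho=\frac1n\sum_y\rho_y$. If $\frac12\|\bar\rho-\rho_X\|_1>\eta$, measure a projector $\Pi$ with $\bar\rho(\Pi)-\rho_X(\Pi)>\eta$. Pinsker's inequality and convexity give
$$I(Y:W)\ge2\sum_yp_y\big(\rho_y(\Pi)-\rho_X(\Pi)\big)^2\ge2\eta^3 .$$
Otherwise put $S=\bar\rho+(\rho_X-\bar\rho)_++\eta\rho_X$. Then $S\ge\rho_X$, $S\ge\bar\rho+\eta\rho_X$ and $\operatorname{Tr}S\le1+2\eta$.

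Let $M=\rho_{XY}-\rho_X\otimes\rho_Y$, $L_i=p_i^{-1/2}|i\rangle\langle i|$ and $A_i=\operatorname{Tr}_Y[M(1\otimes L_i)]$, and let $\pi$ be the identity. We will use only three properties of the $L_i$:
$$\sum_i\langle A_i,A_{\pi(i)}\rangle_T=\langle M,M\rangle_{T\otimes\rho_Y}\quad\text{for all }T>0,\tag{3}$$
$$\operatorname{Tr}_Y\Big[\rho_{XY}\Big(1\otimes\sum_iL_iL_i^\dagger\Big)\Big]\le n(\bar\rho+\eta\rho_X),\tag{4}$$
$$\rho_Y(L_i^\dagger L_j)=0\ \text{ for }i\ne j,\qquad\rho_Y(L_i^\dagger L_i)\le\eta^{-2}.\tag{5}$$

Take $T=S+\eta\xi$ for a state $\xi$. The right hand side of (3) expands to
$$\langle\rho_{XY},\rho_{XY}\rangle_{T\otimes\rho_Y}-\langle\rho_X,\rho_X\rangle_T .$$
The second term is at most $1$, since $T\ge\rho_X$. The first equals $e^{\widetilde D_2(\rho_{XY}\|\hat T\otimes\rho_Y)}/\operatorname{Tr}T$, where $\hat T=T/\operatorname{Tr}T$ and $\widetilde D_2$ is the sandwiched Rényi divergence of order two. We have $\widetilde D_2\ge D$ [11] and $D(\rho_{XY}\|\hat T\otimes\rho_Y)\ge I'$. So Lemma 2 applies with
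$$c=\frac{e^{I'}}{1+3\eta}-1>0 .$$

With the resulting $P$ and $K_i$, define $V:X\to X\otimes W$ by
$$V=\sqrt\eta\,P^{1/2}\otimes|0\rangle+\sqrt{1-\eta}\,\sum_{i=1}^nK_i\otimes|i\rangle .$$
Since $V^\dagger V\le1$, the map $\mathcal N(\xi)=\operatorname{Tr}_XV\xi V^\dagger+\xi(1-V^\dagger V)\,|1\rangle\langle1|$ is a channel.

Apply (2) to $\rho=\rho_{WY}$, $\omega=\rho_W\otimes\rho_Y$ and $z=\sum_{i=1}^n|0\rangle\langle i|\otimes L_i$. By (4) and (5),
$$\rho(zz^\dagger)\le u:=\eta n(\operatorname{Tr}SP+\eta),\qquad\omega(z^\dagger z)\le v:=\eta^{-2},$$
and $u/v\ge\eta^4n$. By Lemma 2,
$$|\rho(z)-\omega(z)|^2=\eta(1-\eta)\Big|\sum_i\operatorname{Tr}P^{1/2}K_iA_i\Big|^2\ge(1-\eta)\,c\,\frac un .$$
The claim follows because $(1-\eta)c\ge(1-4\eta)e^{I'}-1$. ∎

## III. Converse via free groups

Fix a nonconstant trigonometric polynomial $f>0$ with $\int f=1$, where integrals use the uniform probability measure on the circle. Put
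$$F=\max f,\qquad\chi=\int(f-1)^2\le F-1 .$$
Our sources have uniform labels and states $\rho_y=f(U_y)/\operatorname{Tr}f(U_y)$, where $U_1,\dots,U_n$ are independent Haar unitaries of dimension $d$.

We first study their limit as $d\to\infty$. Let $\lambda_y$ be left translation by the $y$-th generator of the free group $\mathbb F_n$, acting on $\ell^2(\mathbb F_n)$. Set $f_y=f(\lambda_y)$ and $f_0=1$. Call a tuple $(\omega_0,\dots,\omega_n)$ of operators on $W$ *free* if
$$\omega_y(z)=\varphi(f_y\otimes z)\quad\text{for all }y\text{ and }z,$$
for some positive unital functional $\varphi$ on the bounded operators on $\ell^2(\mathbb F_n)\otimes W$. The proof below sorts words by their first letter, a standard device in operator algebras (see [12]).

**Lemma 4.** *If a free tuple is block diagonal with blocks of size at most $N$, then*
$$\sum_{y=1}^nD(\omega_y\|\omega_0)\le\chi\ln k+8F^2,\qquad k=\min\{n,N\}.$$

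*Proof.* The relative entropy is homogeneous and additive over blocks, and $\varphi$ can be compressed to each block. We may therefore assume $|W|\le N$.

Let $r_y$ project onto the reduced words that begin with the $y$-th generator or its inverse. These projectors are mutually orthogonal. Hence the positive operators defined by $\nu_y(z)=\varphi(r_y\otimes z)$ satisfy $\sum_y\nu_y\le\omega_0$.

Fix $y$ and write $r=r_y$, $q=1-r$ and $x=f_y-1$, so that $\|x\|\le F$. Since $q\lambda_y^jq=0$ for $j\ne0$,
$$qxq=0,\qquad qx^2q=\chi q,\qquad qf_y^2q=(1+\chi)q .$$
Decompose $x=f_ya+b$, with $a=qx$ and $b=x-f_yqx$. Then $a=ar$, so $a^\dagger f_ya=xqx\le\chi r$. Also $qb=0$ and $\|b\|\le F+\sqrt{(1+\chi)\chi}\le2F$, so $bb^\dagger\le4F^2r$.

Apply Cauchy–Schwarz for $\varphi$ to both products in
$$x\otimes z=(f_y^{1/2}\otimes z)(f_y^{1/2}a\otimes1)+(b\otimes1)(1\otimes z).$$
This gives
$$|\omega_y(z)-\omega_0(z)|\le\sqrt{\operatorname{Tr}\nu_y}\,\Big(\sqrt{\chi\,\omega_y(zz^\dagger)}+2F\sqrt{\omega_0(z^\dagger z)}\Big).$$
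Therefore $Q_t(\omega_y\|\omega_0)\le(\chi t+4F^2)\operatorname{Tr}\nu_y$, and
$$\sum_yQ_t(\omega_y\|\omega_0)\le\chi t+4F^2.\tag{6}$$

For large $t$ we need a second bound. Let $\kappa_y=\|\omega_0^{-1/2}\nu_y\omega_0^{-1/2}\|$, so that $\nu_y\le\kappa_y\omega_0$. Each $\kappa_y$ is at most $1$, and bounding norms by traces gives $\sum_y\kappa_y\le N$. Hence $\sum_y\kappa_y\le k$. Now write
$$x\otimes z=(rx\otimes1)(1\otimes z)+(qx\otimes1)(r\otimes z).$$
By Cauchy–Schwarz, the value of $\varphi$ on each product has modulus at most $F\sqrt{\kappa_y\,\omega_0(z^\dagger z)}$. Thus
$$\sum_yQ_t(\omega_y\|\omega_0)\le4F^2k.\tag{7}$$
Inserting (6) for $t\le k-1$ and (7) for $t>k-1$ into Lemma 1 proves the claim. ∎

To pass to finite $d$ we use three known facts about $U=(U_1,\dots,U_n)$, with $n$ fixed and $d\to\infty$.

* **(F1)** [13] For every nontrivial $w\in\mathbb F_n$, $\frac1d\operatorname{Tr}w(U)\to0$ in probability.
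* **(F2)** [14, Theorem 1.5], following [15]. For fixed $\epsilon>0$, $\Pr[\,\|p(U)\|>(1+\epsilon)\|p(\lambda)\|\,]\to0$. The convergence is uniform over noncommutative $*$-polynomials $p$ of bounded degree with matrix coefficients of size at most $d$.
* **(F3)** [16, Corollary 17] If $\Psi(U)$ is $L$-Lipschitz for the $\ell^2$-sum of Hilbert–Schmidt distances, then $\Pr[\,|\Psi-\mathbb E\Psi|\ge t\,]\le2e^{-c_0dt^2/L^2}$, with $c_0>0$ universal.

Say that a channel has *quantum dimension* at most $N$ if all its outputs are block diagonal in a fixed decomposition, with blocks of size at most $N$. This describes an $N$-level memory together with an arbitrary finite classical record. Write $\tau_0=1/d$ and $\tau_y=f(U_y)/d$.

**Lemma 5.** *For every $0<\epsilon<1$ there is $c=c(f,n,\epsilon)>0$ such that, for any finite $N_0$ and $R$, the following holds with probability tending to one. Let $\mathcal N$ be any channel on the source that has*

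* *(a) quantum dimension at most $N_0$, or*
* *(b) $|W|\le cd$, or*
* *(c) rate at most $R$.*

*Then some free tuple satisfies $\sum_{y=0}^n\|\mathcal N(\tau_y)-\omega_y\|_1\le\epsilon$.*

*Proof.* Let $Z=(Z_0,\dots,Z_n)$ range over tuples of Hermitian contractions on $W$. Let $\Lambda(Z)$ be the top of the spectrum of $\sum_yf_y\otimes Z_y$. The free tuples form a compact convex set with support function $\Lambda$. By duality it suffices to show that, for all $Z$,
$$\sum_{y=0}^n\operatorname{Tr}Z_y\mathcal N(\tau_y)\le\Lambda(Z)+\epsilon.\tag{8}$$
The left hand side equals $\operatorname{Tr}\Omega\Theta$, where $\Omega$ is the Choi state of $\mathcal N$ and
$$\Theta=1\otimes Z_0+\sum_{y=1}^nf(U_y^{T})\otimes Z_y .$$
The transposes $U_y^T$ are again independent Haar unitaries.

Put $m_0=1+nF$. The quantities $\operatorname{Tr}\Omega\Theta$, $\lambda_{\max}(\Theta)$ and $\Lambda(Z)$ are bounded by $m_0$ in modulus, and are $m_0$-Lipschitz for the norm $\max_y\|Z_y\|$. It is therefore enough to prove (8) with $3\epsilon/4$ on a net of at most $(24m_0/\epsilon)^{(n+1)|W|^2}$ tuples. Applying (F2) to the positive operator $\Theta+2m_0$ gives
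$$\Pr[\,\lambda_{\max}(\Theta)>\Lambda(Z)+\epsilon/4\,]\to0,\tag{9}$$
uniformly in $Z$ with $|W|\le d$.

*Case (a).* Pinching $Z$ to the blocks leaves the left hand side of (8) unchanged and does not increase $\Lambda$. For block diagonal $Z$, both $\lambda_{\max}(\Theta)$ and $\Lambda(Z)$ are maxima over the blocks. The nets for block sizes up to $N_0$ do not depend on $d$, so (9) and a union bound prove (8).

*Case (b).* Fix $W$ and $Z$, and let $\Psi(U)$ be the maximum of the left hand side of (8) over all channels into $W$. Channels contract the trace norm, so
$$|\Psi(U)-\Psi(U')|\le\frac1d\sum_y\|f(U_y)-f(U'_y)\|_1\le C_f\sqrt{\frac nd}\,\Big(\sum_y\|U_y-U'_y\|_2^2\Big)^{1/2},$$
where $C_f=\sum_j|j\hat f(j)|$. By (F3), $\Psi$ deviates from its mean by $\epsilon/4$ with probability at most $2e^{-c_1d^2}$, for some $c_1=c_1(f,n,\epsilon)>0$.

Since $\Psi\le\lambda_{\max}(\Theta)$, (9) forces $\mathbb E\Psi\le\Lambda(Z)+\epsilon/2$ for large $d$. Hence $\Psi\le\Lambda(Z)+3\epsilon/4$ except with probability $2e^{-c_1d^2}$. For small enough $c$ this survives a union bound over the nets for all $|W|\le cd$.

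*Case (c).* We have $\rho_X\ge\mu\tau_0$ with $\mu=(\min f)/F$. The mutual information of a channel is nonnegative and concave in the input state, so $D(\Omega\|\tau_0\otimes\Omega_W)\le R/\mu$. Measuring $\Theta$ and using the classical Gibbs variational principle gives, for $\beta>0$,
$$\beta\operatorname{Tr}\Omega\Theta\le R/\mu+\ln\operatorname{Tr}\big[(\tau_0\otimes\Omega_W)e^{\beta\Theta}\big].$$

Expand $e^{\beta\Theta}=\sum_{w\in\mathbb F_n}w(U^T)\otimes C_w$. The power series gives $\|C_w\|\le\alpha_w$, for a summable family $(\alpha_w)$ independent of $Z$, $W$ and $d$. The coefficient of the identity is a compression of $\exp(\beta\sum_yf_y\otimes Z_y)$, so it is at most $e^{\beta\Lambda(Z)}$.

The other terms contribute at most $\sum_{w\ne1}\alpha_w|\operatorname{Tr}w(U^T)|/d$. By (F1), with probability tending to one this is below $e^{-\beta m_0}\le e^{\beta\Lambda(Z)}$. On that event,
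$$\operatorname{Tr}\Omega\Theta\le\Lambda(Z)+\frac{R/\mu+\ln2}{\beta}$$
for all $W$, $Z$ and $\mathcal N$ at once. Taking $\beta=(R/\mu+\ln 2)/\epsilon$ proves (8). ∎

**Corollary 6.** *Let $I_0>0$ and $n\ge3e^{I_0}$. There is $c>0$ such that, for any finite $N_0,R$ and all large $d$, some source with $|X|=d$, $n$ uniform labels and $I(X:Y)\ge I_0$ has the following property. Every channel of quantum dimension at most $N$ that satisfies (a), (b) or (c) obeys*
$$I(Y:W)\le\frac{(e^{I_0}-1)\ln\min\{n,N\}+40e^{2I_0}}{n}.$$

*Proof.* Put $I_1=I_0+2e^{I_0}/n$, so that $e^{I_1}\le2e^{I_0}$. Let $f$ be a Fejér mean of $e^{I_1}$ times the indicator of an arc of measure $e^{-I_1}$. Then $f>0$, $F\le e^{I_1}$ and $\chi\le e^{I_1}-1$. For high enough order, $\int f\ln f\ge I_1-1/n$.

We have $I(X:Y)=\frac1n\sum_yD(\rho_y\|\tau_0)-D(\rho_X\|\tau_0)$. By (F1), the first term tends to $\int f\ln f$ in probability. The second is at most $\ln(d\operatorname{Tr}\rho_X^2)$, which tends to $\ln(1+\chi/n)<\chi/n$. So with probability tending to one, $I(X:Y)\ge I_1-e^{I_1}/n\ge I_0$, and also $|\operatorname{Tr}\tau_y-1|\le\epsilon$ for all $y$.

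Given $\mathcal N$, take the free tuple of Lemma 5 and pinch it to the blocks of $\mathcal N$. It stays free, and its distance from $(\mathcal N(\tau_y))_y$ does not increase. Write
$$\frac1n\sum_{y=1}^n\omega_y\otimes|y\rangle\langle y|=\zeta\,\hat\omega_{WY},$$
with $\hat\omega$ a state. Then $|\zeta-1|\le2\epsilon$ and $\frac12\|\rho_{WY}-\hat\omega_{WY}\|_1\le2\epsilon$. Since $\zeta\ln\zeta-\zeta+1\ge0$,
$$\zeta\,I(Y:W)_{\hat\omega}\le D\big(\zeta\hat\omega\,\big\|\,\omega_0\otimes\tfrac1n\big)=\frac1n\sum_yD(\omega_y\|\omega_0).$$
Lemma 4 and continuity of $H(Y)$ and $H(Y|W)$ now give, with $k=\min\{n,N\}$,
$$I(Y:W)\le\frac{\chi\ln k+8F^2}{(1-2\epsilon)n}+2\delta(2\epsilon,n)\le\frac{\chi\ln k+9F^2}{n},$$
once $\epsilon$ is small in terms of $n$ and $f$. Finally, $F\le2e^{I_0}$, $\chi\le e^{I_0}-1+4e^{2I_0}/n$ and $\ln k\le n$. ∎

## IV. Application to the information bottleneck function

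Lemma 3 and Corollary 6 already match when $N>n$. For smaller $N$ we split the labels into blocks and let the channel serve just one of them. This requires knowing that the block index itself carries little information.

**Lemma 7.** *Suppose that every two-outcome measurement of $X$ has $I(Y:W)\le\gamma$. If $J$ is a function of $Y$ with $m$ values, then $I(X:J)\le19(m\gamma)^{1/4}$.*

*Proof.* For a set $B$ of labels, let $p_B$ be its probability, $\rho_B$ the conditional state, and $t_B=\frac12\|\rho_B-\rho_X\|_1$. Pinsker's inequality for the best test between $\rho_B$ and $\rho_X$ gives $2p_Bt_B^2\le\gamma$.

Write $J$ as a string of $\ell=\lceil\log_2m\rceil$ bits. Its first $i$ bits partition the labels into at most $2^i$ sets. Summing over these sets,
$$\theta_i:=\tfrac12\|\rho_{XJ_{\le i}}-\rho_X\otimes\rho_{J_{\le i}}\|_1=\sum_Bp_Bt_B\le\Big(\sum_Bp_Bt_B^2\Big)^{1/2}\le(2^{i-1}\gamma)^{1/2}.$$
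Continuity and the bound $h(x)\le2\ln2\,\sqrt{x(1-x)}$ give $I(X:J_i|J_{<i})\le\delta(\theta_i,2)\le3\sqrt{\theta_i}$. Summing this geometric series, with $2^{\ell-1}\le m$, proves the claim. ∎

This brings us to the main result.

**Corollary 8.** *For every $I_0>0$ there is a constant $C$ such that, whenever $k=\min\{n,N\}\ge C$,*
$$\frac{e^{I_0}-1}{n}\big(\ln k-C\ln\ln k\big)\ \le\ G_n(I_0,N)\ \le\ \frac{e^{I_0}-1}{n}\big(\ln k+C\big).$$

*Proof.* The upper bound is Corollary 6 with $N_0=N$.

For the lower bound, take a source with $I(X:Y)\ge I_0$ and let $\gamma=I^q_{XY}(\infty,N)$. Put $m=\lceil n/(k-1)\rceil$ and $s=\lceil n/m\rceil$. Then
$$\tfrac{k-1}{2}\le s\le k-1,\qquad n\le ms\le n\big(1+\tfrac2{k-1}\big).$$
After adding labels of probability zero, split the labels into $m$ blocks of size $s$. Let $J$ be the block index, $q_j=\Pr[J=j]$ and $I_j=I(X:Y|J=j)$. Set $\eta=(\ln s)^{-2}$ and
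$$L=\ln(\eta^4s/e)=\ln k-O(\ln\ln k).$$

If $\gamma\ge2\eta^4/m$, then $n\gamma\ge\eta^4s$, which exceeds the claimed bound for large $k$. So assume $\gamma<2\eta^4/m$. Lemma 7 then gives $I(X:J)\le23\eta$.

Every channel satisfies $I(Y:W)\ge q_jI(Y:W|J=j)$. Since $s+1\le N$, Lemma 3 applied to the $j$-th conditional source gives
$$\gamma\ge q_j\min\{2\eta^3,\ g_\eta(I_j)L/s\}.$$
If $q_j\ge\eta/m$, our assumption on $\gamma$ rules out the first entry of the minimum. Put $I'_j=I_j$ for these blocks and $I'_j=0$ for the others. As $g_\eta(0)<0$, we get $\gamma\ge q_j\,g_\eta(I'_j)L/s$ for every $j$.

The blocks with $q_j<\eta/m$ have total probability at most $\eta$, and $I_j\le\ln s$. Hence $\sum_jq_jI'_j\ge I_0-23\eta-\eta\ln s$. Summing over $j$ and using Jensen's inequality,
$$\gamma\ge\frac{L}{ms}\,g_\eta(I_0-23\eta-\eta\ln s).$$
The last factor is $e^{I_0}-1-O(1/\ln k)$, which proves the claim. ∎

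The same ingredients determine the worst case of the bottleneck function with no size constraint.

**Corollary 9.** *Fix $I_0>0$. Uniformly over all finite $R\ge2\ln(n+1)$,*
$$\inf\{\,I^q_{XY}(R):|Y|=n,\ I(X:Y)\ge I_0\,\}=\frac{e^{I_0}-1}{n}\big(\ln n+O(\ln\ln n)\big).$$

*Proof.* The rate is at most $2\ln|W|$, so the lower bound is Corollary 8 with $N=n+1$. The upper bound is case (c) of Corollary 6. ∎

For classical data, [4] implies that the bottleneck function comes close to $I(X:Y)$ at a rate determined by the label and the accuracy. For quantum data it can stay at a fraction of order $(\ln n)/n$ over an arbitrarily long range of rates.

### A. Examples

Suppose the data carry one bit about the label. Then (1) says that $q$ qubits are guaranteed to keep about $q/n$ bits, for $1\ll q\le\log_2n$. Further qubits add nothing to leading order.

The logarithm is a quantum effect. A measurement has quantum dimension one, so on the sources of Corollary 6 it keeps at most $40e^{2I_0}/n$, however many outcomes it has. This is an instance of locking [17].

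To see where the logarithm comes from, take $\rho_y=(1+R_y)/d$, where the $R_y$ are multiplicatively independent Hermitian Pauli strings. With $P=1$ and $K_i=R_i/\sqrt n$, the channel in the proof of Lemma 3 outputs
$$\eta|0\rangle\langle0|+\frac{1-\eta}{n}\sum_{i=1}^n|i\rangle\langle i|+\sqrt{\frac{\eta(1-\eta)}{n}}\,\big(|0\rangle\langle y|+|y\rangle\langle0|\big).$$
The populations do not depend on $y$. The label sits in one coherence between a heavy and a light level, which makes that $2\times2$ block singular. For fixed $\eta$ this lowers the entropy by $(1-\eta)(\ln n)/n+O(1/n)$. Similar logarithms arise from free probability in Junge's work on the operator Hilbert space [18].

## V. Fully quantum setting

Now let $Y$ be a quantum system of dimension $m$, and let $\rho_{XY}$ be an arbitrary state. The number of labels is replaced by the dimension of the operator algebra of $Y$.

**Lemma 10.** *Lemma 3 holds for quantum labels, with $n=m^2$.*

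*Proof.* Depolarize $Y$ with probability $\eta$, so that the eigenvalues of $\rho_Y=\sum_ap_a|a\rangle\langle a|$ satisfy $p_a\ge\eta/m$. Put $\rho_a=\langle a|\rho_{XY}|a\rangle/p_a$ and $\bar\rho=\frac1m\sum_a\rho_a$. The case $\frac12\|\bar\rho-\rho_X\|_1>\eta$ is handled as before, after measuring $Y$ in this basis.

It remains to find $n$ operators satisfying (3)–(5). Take $\pi(a,b)=(b,a)$ and
$$L_{ab}=\sqrt{\frac{w_{ab}}{p_a}}\,|a\rangle\langle b|,\qquad w_{ab}=\frac{1+\eta^2p_a/p_b}{1+\eta^2p_b/p_a}.$$
Then $A_{ab}=\sqrt{w_{ab}/p_a}\,\langle b|M|a\rangle$, and (3) follows from $w_{ab}w_{ba}=1$. The left hand side of (4) is
$$\sum_{a,b}w_{ab}\,\rho_a\le m^2\bar\rho+\eta^2\rho_X\sum_b\frac1{p_b}\le n(\bar\rho+\eta\rho_X).$$
The orthogonality in (5) is clear, and $\rho_Y(L_{ab}^\dagger L_{ab})=w_{ab}\,p_b/p_a\le\eta^{-2}$. ∎

**Corollary 11.** *Fix $I_0>0$, and take infima over all states with $|Y|=m$ and $I(X:Y)\ge I_0$. Uniformly over finite $N\ge m^2+1$ and finite $R\ge2\ln(m^2+1)$, both $\inf I^q_{XY}(\infty,N)$ and $\inf I^q_{XY}(R)$ equal*
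$$\frac{e^{I_0}-1}{m^2}\big(2\ln m+O(\ln\ln m)\big).$$

*Proof.* The lower bounds follow from Lemma 10 with $\eta=(\ln n)^{-2}$.

For the upper bounds, take a source $(\rho_g)$ on $X_0$ from Corollary 6, with $n=m^2$ labels and $N_0=mN$. Let $\Gamma_g$ be the Weyl unitaries on $Y$, and let $\phi_{YY_1}$ be maximally entangled. Define $X=Y_1X_0$ and
$$\rho_{XY}=\frac1n\sum_g\Gamma_g\phi_{YY_1}\Gamma_g^\dagger\otimes\rho_g .$$
The states $\Gamma_g\phi\Gamma_g^\dagger$ are orthogonal and have maximally mixed marginals. So $\rho_X=\frac1m\otimes\rho_{X_0}$ and $I(X:Y)=H(\rho_{X_0})-\frac1n\sum_gH(\rho_g)\ge I_0$.

Given $\mathcal N^{X\to W}$, define a channel from $X_0$ to $YW$ by $\mathcal M(\xi)=(\mathrm{id}_Y\otimes\mathcal N)(\phi\otimes\xi)$. Then
$$\rho_{YW}=\frac1n\sum_g\Gamma_g\mathcal M(\rho_g)\Gamma_g^\dagger,\qquad\rho_Y\otimes\rho_W=\frac1n\sum_g\Gamma_g\mathcal M(\rho_{X_0})\Gamma_g^\dagger .$$
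By joint convexity,
$$I(Y:W)\le\frac1n\sum_gD\big(\mathcal M(\rho_g)\,\big\|\,\mathcal M(\rho_{X_0})\big).$$
The right hand side is the information that $\mathcal M$ keeps about the classical label $g$.

The output dimension of $\mathcal M$ is $m|W|$. To bound its rate, purify $\rho_{X_0}$ by $X_0'$, so that together with $\phi$ the system $YX_0'$ purifies $\rho_X$. In this purification $I(X_0':YW)=I(X_0':W|Y)\le I(X_0'Y:W)$, and the last quantity is the rate of $\mathcal N$. Corollary 6 therefore applies to $\mathcal M$ in both cases. ∎

## VI. Conclusion

We asked what remains of the label-dependent alphabet-size bound when the data are quantum. A bottleneck of dimension $N$ can always keep $(e^{I_0}-1)\ln\min\{n,N\}/n$ nats to leading order, and random sources allow no more. One level more than the number of labels reaches the limit.

The law is asymptotic in $n$ and $N$ at fixed $I_0$. It does not give the exact worst case for a binary label, and we do not know whether the $\ln\ln$ term is necessary. The sharp constant at rates below $2\ln(n+1)$, and the trade-off for quantum labels with $N\le|Y|^2$, also remain open.
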